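\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ucnf}{\text{CNF}^{\forall}}
\newcommand{\good}{\mathsf{Good}}
\newcommand{\cand}{\mathsf{Cand}}
\newcommand{\cover}{\mathsf{Cover}}

\begin{document}

\title{Delta-Decision Procedures with Continuous Backward Error for Tame Exists-Forall Problems over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We strengthen the $\delta$-completeness theorem of Kong, Solar-Lezama and Gao for bounded $\exists\forall$-formulas over the reals. Their $\delta$-sat answer relaxes every atom. Our procedure either proves unsatisfiability or returns an \emph{exact} solution of the formula in which only designated subterms are changed, by at most $\delta$, into explicit continuous functions of the universal variables. Polynomial constraints, equations, strict inequalities and sharing of subterms are all preserved. The subterms may be elementary or, more generally, computable H\"older functions definable in an effectively o-minimal structure. Arbitrary computable subterms are allowed where they occur monotonically, which recovers the earlier guarantee. The main step is a semialgebraic selection theorem that needs no convexity. We also show that the new guarantee is impossible for $\forall\exists$-formulas. The results are unconditional, but we give no complexity bound.
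\end{abstract}

\section{Introduction}

Delta-decision procedures make nonlinear real arithmetic solvable by tolerating a one-sided numerical error~\cite{gac-ijcar,gac-lics}. Kong, Solar-Lezama and Gao~\cite{ksg} developed such a procedure for bounded $\exists\forall$-formulas, the natural language of global optimization and controller synthesis. By their main theorem, it always terminates, and either refutes the formula or establishes satisfiability after each atom $t>0$ or $t\ge0$ is relaxed to $t\ge-\delta$.

This relaxation can erase the problem. A constraint $\forall y\,(t=0\rightarrow\chi)$ is written as $\forall y\,(t>0\vee -t>0\vee\chi)$, and its relaxation is valid for every $\delta$, whatever $\chi$ says. The relaxed Lyapunov conditions are satisfied by the zero function. Even polynomial atoms, which could be treated exactly, are relaxed. A more informative answer would have small \emph{backward error}: it would solve the same problem exactly, for slightly different continuous data.

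We write formulas as
\[
\exists x\,\forall y\;\psi(x,y,f(x,y)),
\]
where $x$ and $y$ range over boxes, $\psi$ is a formula of polynomial real arithmetic, and $f$ lists the remaining subterms. We want to leave $\psi$ untouched and perturb only $f$. The obvious methods fail. Replacing $f$ by a polynomial approximation makes the unsat answer unsound. Choosing an approximate value of $f$ separately at each $y$ loses continuity, and accepts the false sentence $\forall y\in[0,1]\,(e^y-2)^2>0$ for every $\delta$. Nor can one decide whether a suitable continuous perturbation exists, since this is undecidable already for piecewise linear $f$~\cite{fk}.

We show that the goal can nevertheless be reached. Our procedure always terminates. It either refutes the original formula, or returns a point $a$ and a continuous semialgebraic map $g$ such that
\[
\forall y\;\big(\psi(a,y,g(y))\ \wedge\ |g(y)-f(a,y)|\le\delta\big).
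\]
Each component of $f$ must be computable, and must either be \emph{tame} or occur monotonically in $\psi$. Tame means H\"older continuous and definable in a fixed effectively o-minimal structure. This includes the terms built from $\exp$, $\log$, $\sin$, $\sqrt{\cdot}$ and the other standard functions that are defined on the whole box. The monotone case alone gives the guarantee of~\cite{ksg} for all bounded formulas treated there. The gain is in the strength of the answer: our procedure uses proof search, and we make no claim about its efficiency.

Section~2 defines the guarantee and Section~3 gives the algorithm. Section~4 proves the main result, Theorem~\ref{thm:main}, by way of a selection theorem. Section~5 gives examples and shows that the result fails for the prefix $\forall\exists$, and for black-box functions.

\paragraph{Related Work.}
Atomwise relaxation is available for all bounded quantifier prefixes~\cite{gac-lics}; see also~\cite{ratschan}. Franek, Ratschan and Zgliczynski~\cite{frz} use topological degree to decide the robust sentences of a fragment built from systems with at least as many equations as unknowns. Lipparini and Ratschan~\cite{lr} cover some underdetermined systems. The theorem of~\cite{frz} allows arbitrary computable functions, but robustness there means stability under independent perturbation of all terms, including the polynomial ones. The recent procedure of Gallego-Hern\'andez, Lipparini and Mansutti~\cite{glm} checks polynomial literals exactly. It treats quantifier-free formulas, and its weakening replaces disequalities by \emph{true}. Exact decidability of the real exponential field is known under Schanuel's conjecture~\cite{mw}; see also~\cite{bg}. From this line of work we take the idea of searching for proofs in a subtheory, and we use the unconditional subtheory of Berarducci and Servi~\cite{bs}.

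Semialgebraic or definable continuous selections have been constructed for linear equations~\cite{fefkol}, for convex values~\cite{at}, and for values that are Lipschitz cells~\cite{cp}. Analytic solutions of Nash equations on compact Nash manifolds have Nash approximations~\cite{crs}, and definable and semialgebraic homotopy sets agree~\cite{bo}. We need arbitrary semialgebraic constraints over possibly non-archimedean fields, and we are not aware of an earlier selection theorem in this generality. Our proof follows the plan of Artin's approximation theorem~\cite{artin}: after a change of coordinates, one variable is traded for more unknowns.

\section{Preliminaries}

\subsection{Delta-Decisions and Backward Error}

We rescale all variable ranges to $I=[0,1]$ and write $|\cdot|$ for the maximum norm. \emph{Computable} means Type-2 computable~\cite{weihrauch}. A computable function on a cube can be effectively and uniformly approximated by rational polynomials.

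A $\ucnf$-formula has the form $\bigwedge_i\forall y\in I^m\bigvee_j t_{ij}(x,y)\circ_{ij}0$, with $x\in I^n$, computable $t_{ij}$, and $\circ_{ij}\in\{>,\ge\}$. Its \emph{$\delta$-weakening} has the atoms $t_{ij}\ge-\delta$. An algorithm is \emph{$\delta$-complete} if it always reports, correctly, either that the formula is unsatisfiable or that its weakening is satisfiable~\cite{ksg}. We keep track of more structure.

\begin{definition}[Structured Formulas]
A \emph{structured formula} is
\[
\varphi(x):=\forall y\in I^m\;\psi(x,y,f(x,y)),\qquad x\in I^n,
\]
where $f=(f_1,\dots,f_s):I^{n+m}\to\R^s$ is computable. The \emph{skeleton} $\psi(x,y,z)$ is any first-order formula of the ordered field of reals, with rational coefficients. A \emph{solution} is a point $a\in I^n$ at which $\varphi$ is true.
\end{definition}

The skeleton may contain negations, equations and unbounded quantifiers, and may use each $z_i$ any number of times.

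\begin{definition}[Backward Delta-Completeness]
Let $\delta\in\Q^+$. A \emph{backward $\delta$-solution} of $\varphi$ is a pair $(a,g)$, where $a\in I^n$ and $g:I^m\to\R^s$ is continuous, such that
\[
\psi(a,y,g(y))\quad\text{and}\quad|g(y)-f(a,y)|\le\delta\qquad\text{for all }y\in I^m.
\]
An algorithm is \emph{backward $\delta$-complete} for a class of structured formulas if on each of them it halts with a correct answer of one of two kinds:
\begin{itemize}
\item \textbf{unsat}: $\varphi$ has no solution;
\item \textbf{$\delta$-sat}, together with a backward $\delta$-solution $(a,g)$ in which $a$ is algebraic and $g$ is semialgebraic, given by a formula with algebraic coefficients.
\end{itemize}
\end{definition}

\begin{example}
Take $\forall y\in I\,(e^y-2)^2>0$, with skeleton $(z-2)^2>0$. A $\delta$-complete algorithm may answer $\delta$-sat for every $\delta$. A continuous function within $1/2$ of $e^y$ takes the value $2$, so a backward $\delta$-complete algorithm must answer unsat when $\delta\le1/2$.
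\end{example}

\subsection{Tame Functions}

An expansion of a real closed field is \emph{o-minimal} if every subset of the field definable with parameters is a finite union of points and intervals~\cite{vdd}. We fix an expansion $\mathcal R$ of the real ordered field, in a finite language, that is \emph{effectively o-minimal}. This means that there is a recursively enumerable set $\T$ of sentences true in $\mathcal R$ such that every model of $\T$ is an o-minimal expansion of a real closed field.

Berarducci and Servi~\cite{bs} proved that every expansion of the real ordered field by finitely many total Pfaffian functions is effectively o-minimal. The main example is $\mathcal R=(\R,+,\cdot,<,\exp,\arctan)$.

\begin{definition}[Tame Functions and Admissible Formulas]
A computable function $h:I^{n+m}\to\R$ is \emph{tame} if it is supplied with an integer $N\ge1$ and an $\mathcal R$-formula $\Gamma(w,x,y,z)$ such that $h$ is H\"older with exponent $1/N$, and $\Gamma(w_0,\cdot,\cdot,\cdot)$ defines the graph of $h$ for some real tuple $w_0$. Neither $w_0$ nor the H\"older constant has to be supplied.

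A component $f_i$ of a structured formula is \emph{monotone} if increasing $z_i$ always preserves the truth of $\psi(x,y,z)$. The formula is \emph{admissible} if every component is tame or monotone.
\end{definition}

Call a term \emph{elementary} if it is built from variables and computable constants using arithmetic operations, $\min$, $\max$, $\sqrt{\cdot}$, $\exp$, $\log$, the trigonometric and hyperbolic functions, $\arcsin$, $\arccos$ and $\arctan$, with every subterm defined on the whole cube.

\begin{proposition}\label{prop:scope}
\begin{enumerate}
\item[(a)] Elementary terms are tame for $(\R,+,\cdot,<,\exp,\arctan)$, and $N$ and $\Gamma$ can be computed from the term.
\item[(b)] Every $\ucnf$-formula can be written as an admissible formula.
\item[(c)] Suppose the terms of a $\ucnf$-formula are written as $t_{ij}=P_{ij}(x,y,f(x,y))$ with rational polynomials $P_{ij}$, giving the skeleton $\bigwedge_i\bigvee_jP_{ij}\circ_{ij}0$. From $\delta$ one can compute $\delta'\in\Q^+$ such that, for each backward $\delta'$-solution $(a,g)$, the point $a$ satisfies the $\delta$-weakening.
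\end{enumerate}
\end{proposition}

\begin{proof}
(a) Each basic operation is H\"older with exponent $1/2$ on compact subsets of its domain, so $N=2^D$ works for a term of depth $D$. The constants become the parameters $w$. Sine and cosine on $[-1,1]$ are definable from $\arctan$, and the doubling formulas extend this to any given bounded interval. Bounds on all subterms are computable, so this yields $\Gamma$.

(b) Use one component for each occurrence of a term $t_{ij}$. All these components are monotone.

(c) Compute a bound on $f$, and from it a Lipschitz constant $L\ge1$ in $z$ for all $P_{ij}$, valid within distance $1$ of a box containing the range of $f$. Take $\delta'=\min(1,\delta/L)$. \qed
\end{proof}

Thus backward $\delta$-completeness for admissible formulas implies $\delta$-completeness for all $\ucnf$-formulas. For elementary formulas we can do much better than in (b), by taking as components only the distinct non-polynomial subterms.

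\section{Algorithm}

As in~\cite{ksg}, we turn the universal constraint into a pruning operator on the existential variables. Here the operator returns a semialgebraic set instead of a box, and no branching is needed afterwards.

\subsection{Error Control}

Let $\varphi$ be admissible. Compute a rational polynomial map $p$ with $|f-p|\le\delta/2$ on $I^{n+m}$, and put
\[
\psi_\delta(x,y,z):=\psi(x,y,z)\ \wedge\ |z-p(x,y)|\le\delta/2 .
\]
Let $\hat f_i=f_i$ for the tame components, and $\hat f_i=p_i+\delta/2$ for the others. The latter are monotone, and $\hat f_i\ge f_i$. So for $(x,y)\in I^{n+m}$ we have
\begin{align}
\psi(x,y,f(x,y))&\ \Longrightarrow\ \psi_\delta(x,y,\hat f(x,y)),\label{eq:in}\\
\psi_\delta(x,y,z)&\ \Longrightarrow\ \psi(x,y,z)\wedge|z-f(x,y)|\le\delta.\label{eq:out}
\end{align}
All components of $\hat f$ are tame. From now on, $1/N$ is a common H\"older exponent for them, and $\Gamma(w,x,y,z)$ is a formula that defines the graph of $\hat f$ for some $w=w_0$.

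\subsection{Universal Constraints as Pruning Operators}

Let $\theta_1,\theta_2,\dots$ enumerate all formulas $\theta(v,y,z)$ of the language of ordered rings, where the parameter tuple $v$ has any length. These are templates for the perturbation. The following conditions are first-order.
\begin{itemize}
\item $\good_j(x,v)$: $x\in I^n$, and $\theta_j(v,\cdot,\cdot)$ defines a continuous map $g$ on $I^m$ such that $\psi_\delta(x,y,g(y))$ for all $y\in I^m$.
\item $\cand(x,w)$: $x\in I^n$, and $\Gamma(w,x,\cdot,\cdot)$ defines a map $F$ on $I^m$ such that $\psi_\delta(x,y,F(y))$ for all $y\in I^m$ and
\[
\exists K\;\forall y,y'\in I^m\quad|F(y)-F(y')|^N\le K|y-y'|.
\]
\end{itemize}
Define
\[
A_k(x):=\bigvee_{j\le k}\exists v\;\good_j(x,v),\qquad
\cover_k:=\forall x\,\forall w\,\big(\cand(x,w)\rightarrow A_k(x)\big).
\]
The formula $A_k$ belongs to polynomial real arithmetic, where quantifiers can be eliminated and algebraic sample points can be computed. The sentence $\cover_k$ says that the first $k$ templates account for every candidate solution. Algorithm~\ref{alg} adds templates until this is proved from $\T$.

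\begin{algorithm}[ht]
\caption{Backward $\delta$-Decision}\label{alg}
\begin{algorithmic}[1]
\Function{Prune}{$\varphi,\delta$}
 \State compute $\psi_\delta$, $N$ and $\Gamma$
 \For{$k=1,2,\dots$}
  \State generate the first $k$ sentences in an enumeration of the theorems of $\T$
  \If{one of $\cover_1,\dots,\cover_k$ is among them}
   \State \Return $A_k$
  \EndIf
 \EndFor
\EndFunction
\Function{Solve}{$\varphi,\delta$}
 \State $A_k\gets\textsc{Prune}(\varphi,\delta)$
 \If{$A_k$ defines the empty set}
  \State \Return \textbf{unsat}
 \EndIf
 \State find $j\le k$ and algebraic $a,v$ with $\good_j(a,v)$
 \State \Return \textbf{$\delta$-sat}, with $a$ and the map defined by $\theta_j(v,\cdot,\cdot)$
\EndFunction
\end{algorithmic}
\end{algorithm}

The difficulty is termination. The theory $\T$ may be incomplete, so we must produce a semialgebraic $g$ from $F$ in \emph{every} model of $\T$. Polynomial approximation does not do this. The constraint need not be open, and even an open constraint may hold with only an infinitesimal margin.

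\section{Backward $\delta$-Completeness}

Let $M$ be any o-minimal expansion of a real closed field. \emph{Definable} and \emph{semialgebraic} both allow parameters from $M$, and \emph{compact} means closed and bounded. A map $h$ is \emph{H\"older} if $|h(x)-h(x')|\le K|x-x'|^{1/N}$ for some $K\in M$ and some ordinary integer $N\ge1$. On bounded domains, H\"older maps are bounded, include the polynomial maps, and are closed under composition, tuples, sums, $\min$ and $\max$.

We use cell decomposition, dimension theory, and the definable connectedness of segments~\cite[Chapters 1, 3, 4]{vdd}, together with two standard facts.
\begin{itemize}
\item[(E)] A definable H\"older function $h$ on a nonempty set $D\subseteq M^d$ has a definable H\"older extension to $M^d$, given by McShane's formula $b\mapsto\inf_{x\in D}\big(h(x)+K|b-x|^{1/N}\big)$.
\item[(L)] A continuous semialgebraic map on a compact semialgebraic set is H\"older. This follows from the \L ojasiewicz inequality~\cite[Section 2.6]{bcr}.
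\end{itemize}

\subsection{Covering by H\"older Graphs}

A \emph{shear} of $M^{m-1}\times M$ is a map $(b,u)\mapsto(b-\gamma(u),u)$ with $\gamma$ polynomial. Its inverse is also a shear. A definable set $D$ is \emph{H\"older-connected} if there are $K,N$ such that any $x,x'\in D$ are joined by a definable continuous path in $D$ that stays within $K|x-x'|^{1/N}$ of $x$.

Part (a) below is a quantitative form of the good directions lemma~\cite[Chapter 7]{vdd}. Part (b) is a weak form of Kurdyka's decomposition~\cite{kurdyka}; we prove it along the way.

\begin{lemma}[H\"older Graphs]\label{lem:graphs}
\begin{enumerate}
\item[(a)] Let $m\ge1$, and let $\Sigma\subseteq M^m$ be bounded and definable with $\dim\Sigma<m$. There is a shear $\sigma$ with the following property. For every compact box $B\times[-r,r]$ containing $\sigma(\Sigma)$, there are definable H\"older functions $-r=\alpha_0\le\dots\le\alpha_q=r$ on $B$ whose graphs cover $\sigma(\Sigma)$.
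\item[(b)] Every bounded definable subset of $M^m$ is a finite union of H\"older-connected sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) is trivial for $m=0$. We assume (b) in dimension $d=m-1$ and prove both parts in dimension $m$.

(a) It suffices to cover $\sigma(\Sigma)$ by graphs of finitely many definable H\"older functions on subsets of $M^d$. We can then extend them by (E), truncate to $[-r,r]$, add the constants $\pm r$, and sort pointwise. If $d=0$, then $\Sigma$ is finite and we are done.

Let $d\ge1$. Only finitely many slices $\Sigma^u=\{b:(b,u)\in\Sigma\}$ have dimension $d$. After any shear these lie on graphs of constants, so we remove them. Now $\dim\Sigma^u\le d-1$ for all $u$.

Put $k=d+2$. Let $W$ be the set of triples $(u,\ell,\gamma)$ in which $\ell>0$, $\gamma:M\to M^d$ is polynomial of degree at most $k$, and
\[
\gamma(u+j\ell)\in\Sigma^{u+j\ell}\qquad(j=0,\dots,k).
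\]
We identify a curve with its coefficient vector. For fixed $u$ and $\ell$, the curve is determined by these $k+1$ values. Hence
\[
\dim W\le2+(k+1)(d-1)=kd-1 .
\]
So $Z=\{\gamma-\gamma(0):(u,\ell,\gamma)\in W\}$ is nowhere dense in the $kd$-dimensional space of curves with zero constant term. Choose $\gamma_0$ in that space and $\eta>0$ such that every element of $Z$ has distance at least $\eta$ from $\gamma_0$. Let $\sigma(b,u)=(b-\gamma_0(u),u)$.

Suppose $\ell>0$ and $(b_j,u+j\ell)\in\sigma(\Sigma)$ for $j=0,\dots,k$. Let $h$ be the curve of degree at most $k$ with $h(u+j\ell)=b_j-b_0$. The nodes lie in a fixed bounded interval. So Lagrange's formula bounds the coefficients of $h$ by $K_0\ell^{-k}\max_j|b_j-b_0|$, where $K_0$ depends only on $\Sigma$. Since $(u,\ell,\gamma_0+h+b_0)\in W$, we have $\gamma_0+h-h(0)\in Z$. Therefore
\begin{equation}\label{eq:sep}
\eta\,\ell^k\le K_0\max_j|b_j-b_0| .
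\end{equation}

In particular, $\sigma(\Sigma)$ contains no vertical segment. By cell decomposition it is a finite union of graphs of continuous definable functions $\alpha:D\to M$. By (b) in dimension $d$, we may take each $D$ to be H\"older-connected, say with constants $K,N$. Let $x,x'\in D$ with $\alpha(x)<\alpha(x')$, and put $\ell=(\alpha(x')-\alpha(x))/k$. On a connecting path, $\alpha$ takes each value $\alpha(x)+j\ell$ at some point $b_j$. Then \eqref{eq:sep} gives $\eta\ell^k\le2K_0K|x-x'|^{1/N}$, so $\alpha$ is H\"older.

(b) Apply (a) to the topological boundary of the given set $X$. Shears preserve H\"older-connectedness of bounded sets, so we may replace $X$ by $\sigma(X)$. Take the box large enough to contain $X$. Each open vertical segment between consecutive graphs lies inside $X$ or misses it. Thus $X$ is a finite union of sets of the form
\[
\{(b,(1-t)\alpha_j(b)+t\alpha_{j'}(b)):\ b\in D,\ 0<t<1\},\qquad j'\in\{j,j+1\},
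\]
and by induction we may take $D$ to be H\"older-connected. To join $(b,u)$ to $(b',u')$ in such a set, follow a short path from $b$ to $b'$ in $D$ with $t$ fixed, and then move vertically. The first part stays within a H\"older bound of $(b,u)$, because $\alpha_j$ and $\alpha_{j'}$ are H\"older. So does the second part, because both of its endpoints do. \qed
\end{proof}

\subsection{Uniform Retractions}

The fibers of a semialgebraic set can degenerate as the base point moves. The next lemma cuts them into pieces onto which we can retract with one modulus of continuity. It plays the role that Lipschitz cells play in~\cite{cp}. For $C\subseteq M^m\times M^s$, write $\pi(C)$ for the projection to $M^m$ and $C_y$ for the fiber over $y$.

\begin{lemma}[Uniform Retractions]\label{lem:retract}
Every bounded semialgebraic $S\subseteq M^m\times M^s$ is a finite union of semialgebraic sets $C$, each equipped with a compact semialgebraic set $\Lambda$, a semialgebraic map $\kappa:\pi(C)\to\Lambda$, and a continuous semialgebraic map $R:\Lambda\times M^s\times[0,1]\to M^s$, such that for all $y\in\pi(C)$:
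\begin{enumerate}
\item[(i)] $R(\kappa(y),z,\tau)\in C_y$ for all $z\in M^s$ and $0<\tau\le1$;
\item[(ii)] $R(\kappa(y),z,0)=z$ for all $z\in C_y$.
\end{enumerate}
The map $\kappa$ need not be continuous.
\end{lemma}

\begin{proof}
We use induction on $s$; the case $s=0$ is trivial. Write $z=(b,u)\in M^{s-1}\times M$. The set $S$ is a Boolean combination of sign conditions on polynomials $Q_i(y,z)$. For each $y$, multiply those $Q_i(y,\cdot)$ that are not the zero polynomial, and scale the product to have coefficient norm $1$. Call the result $P_y$. For some integer $E\ge2$, the map $y\mapsto P_y$ is a semialgebraic map into the compact set $\Lambda_0$ of polynomials of degree less than $E$ and coefficient norm $1$.

We use Kronecker's substitution $\gamma(u)=(u^E,u^{E^2},\dots,u^{E^{s-1}})$. For all $P\in\Lambda_0$ and $b\in M^{s-1}$, the univariate polynomial
\[
P^b(u)=P(b+\gamma(u),u)
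\]
is nonzero and has degree less than $E^s$. Indeed, the translate of $P$ by $(b,0)$ is nonzero of degree less than $E$, and the substitution sends its monomials to distinct powers of $u$. Put $S'=\{(y,b,u):(y,b+\gamma(u),u)\in S\}$. It suffices to treat $S'$, since the maps $R$ can be conjugated by this shear. For fixed $y$ and $b$, membership in $S'$ is constant on each interval free of roots of $P_y^b$.

Choose $r>0$ with $|u|\le r$ on $S'$. There are continuous semialgebraic functions
\[
-r=\xi_0(P,b)\le\dots\le\xi_q(P,b)=r\qquad\text{on }\Lambda_0\times M^{s-1}
\]
whose values include all roots of $P^b$ in $[-r,r]$. To see this, regard $P^b$ as a nonzero binary form of degree $E^s$. Its multiset of roots on the projective line over $M(\sqrt{-1})$ depends continuously on the form. This is classical over $\R$ and transfers to $M$. Apply to each root a fixed continuous semialgebraic map from the projective line to $[-r,r]$ that is the identity on $[-r,r]$. Sorting the resulting values and adding $\pm r$ gives the $\xi_j$.

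For indices $j$ and $j'\in\{j,j+1\}$, let
\[
J(y,b)=\{(1-t)\xi_j(P_y,b)+t\xi_{j'}(P_y,b):0<t<1\},
\]
which is a point or an open interval. Let $S^{jj'}$ be the bounded semialgebraic set of all $(y,b)$ with $\{(y,b)\}\times J(y,b)\subseteq S'$. By induction, $S^{jj'}$ is a finite union of sets $C'$ with data $\Lambda',\kappa',R'$. As $j$, $j'$ and $C'$ vary, the sets
\[
C=\{(y,b,u):(y,b)\in C',\ u\in J(y,b)\}
\]
have union $S'$. For such a $C$, put $\Lambda=\Lambda'\times\Lambda_0$ and $\kappa(y)=(\kappa'(y),P_y)$. Define
\[
R\big((\lambda,P),(b,u),\tau\big)=\Big(b',\ (1-\tau)\operatorname{med}(\xi_j,u,\xi_{j'})+\tau\,\frac{\xi_j+\xi_{j'}}2\Big),
\]
where $b'=R'(\lambda,b,\tau)$, the functions $\xi_j,\xi_{j'}$ are evaluated at $(P,b')$, and $\operatorname{med}$ is the median. This map is continuous and semialgebraic.

Let $(\lambda,P)=\kappa(y)$. If $\tau>0$, then $b'\in C'_y$ and the last coordinate lies in $J(y,b')$, which proves (i). If $\tau=0$ and $(b,u)\in C_y$, then $b'=b$ and the median is $u$, which proves (ii). \qed
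\end{proof}

\subsection{Semialgebraic Selection}

\begin{theorem}[Semialgebraic Selection]\label{thm:select}
Let $X\subseteq M^m$ be compact and semialgebraic, and let $S\subseteq X\times M^s$ be semialgebraic. If $S$ contains the graph of a definable H\"older map $F:X\to M^s$, then it contains the graph of a continuous semialgebraic map $g:X\to M^s$.
\end{theorem}

The idea is to record $F$ at finitely many points of each vertical line, and to rebuild a selection from this record by interpolating and retracting. That the reconstruction succeeds is a semialgebraic condition on the record. We thereby obtain a selection problem with one variable fewer.

\begin{proof}
We use induction on $m$, for all $s$ at once. For $m=0$, take $g=F$. Let $m\ge1$ and $X\neq\emptyset$. Since $F$ is bounded, we may assume that $S$ is bounded.

\smallskip\noindent\emph{Step 1: retractions away from a small set.}
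Apply Lemma~\ref{lem:retract} to $S$, obtaining $C_i,\Lambda_i,\kappa_i,R_i$ for $1\le i\le l$. By semialgebraic cell decomposition there is an open semialgebraic set $V_i\subseteq\pi(C_i)$ on which $\kappa_i$ is continuous, with $\dim(\pi(C_i)\setminus V_i)<m$. Let $X_i$ be the set of $y\in X$ for which $i$ is the least index with $(y,F(y))\in C_i$. Put
\[
U_i=V_i\cap\operatorname{int}X_i,\qquad\rho_i(y,z,\tau)=R_i(\kappa_i(y),z,\tau).
\]
Also put $U_0=V_0=M^m\setminus X$ and $\rho_0(y,z,\tau)=z$. The sets $U_0,\dots,U_l$ are definable, open and pairwise disjoint. The complement $\Sigma$ of their union lies in $X$ and has dimension less than $m$.

Apply Lemma~\ref{lem:graphs}(a) to $\Sigma$, and transport all these objects by the shear. This preserves semialgebraicity and the H\"older property of $F$, so we may assume that the shear is the identity. Choose a compact box $B\times[-r,r]\supseteq X$ with $r>0$. Extend $F$ to this box by (E), and let $Z\subseteq M^s$ be a compact box containing its range. For $0\le i\le l$ we have:
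\begin{enumerate}
\item[(P1)] $\rho_i$ is continuous and semialgebraic on $V_i\times M^s\times[0,1]$.
\item[(P2)] $(y,\rho_i(y,z,\tau))\in S$ whenever $y\in V_i\cap X$ and $\tau>0$.
\item[(P3)] $\rho_i(y,F(y),0)=F(y)$ for $y\in U_i\cap(B\times[-r,r])$.
\item[(P4)] $\rho_i(y,\cdot,\cdot)$ is H\"older on $Z\times[0,1]$, with constants independent of $y\in V_i$.
\end{enumerate}
For $i\ge1$, property (P4) is (L) applied to $R_i$ on $\Lambda_i\times Z\times[0,1]$.

\smallskip\noindent\emph{Step 2: one retraction for each band.}
Lemma~\ref{lem:graphs}(a) gives definable H\"older functions $-r=\alpha_0\le\dots\le\alpha_q=r$ on $B$ whose graphs cover $\Sigma$. Each nonempty segment $\{b\}\times(\alpha_j(b),\alpha_{j+1}(b))$ misses $\Sigma$, so it lies in a single $U_i$. We arrange that $i$ depends only on $j$.

Put $w_j=\alpha_{j+1}-\alpha_j$. Let $O_{ji}$ be the set of $b\in B$ for which the segment is nonempty and lies in $U_i$. Considering the midpoint of the segment shows that $O_{ji}$ is open in $B$. For fixed $j$, these sets partition $\{w_j>0\}$. Let $w_{ji}$ equal $w_j$ on $O_{ji}$ and $0$ elsewhere.

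The function $w_{ji}$ is H\"older with the same constants as $w_j$. Indeed, if $b\in O_{ji}$ and $b'\notin O_{ji}$, then by connectedness the segment $[b,b']$ contains a zero $b''$ of $w_j$, and $w_{ji}(b)-w_{ji}(b')=w_j(b)-w_j(b'')$.

Insert the functions $\alpha_j+w_{j0}+\dots+w_{ji}$, for $0\le i<l$, between $\alpha_j$ and $\alpha_{j+1}$, and renumber. Now for each $j<q$ there is an index $i(j)$ with
\begin{equation}\label{eq:band}
\{(b,u):b\in B,\ \alpha_j(b)<u<\alpha_{j+1}(b)\}\subseteq U_{i(j)}.
\end{equation}

\smallskip\noindent\emph{Step 3: records.}
A \emph{record} is a tuple $c=(u_0,\dots,u_q,z_0,\dots,z_q)$, with $z_j\in M^s$, such that $-r=u_0\le\dots\le u_q=r$, and $z_j=z_{j+1}$ whenever $u_j=u_{j+1}$. For $u\in[-r,r]$, let $L(c,u)$ be the value at $u$ of the piecewise linear interpolant of the points $(u_j,z_j)$, and let
\[
\tau(c,u)=\frac1{2r}\min_j|u-u_j|\ \in[0,1].
\]
Both maps are semialgebraic and jointly continuous. For $L$ it suffices to check this on each of the relatively closed sets $\{u_j\le u\le u_{j+1}\}$. Continuity is clear where $u_j<u_{j+1}$. Where $u_j=u_{j+1}$, it follows from $|L-z_j|\le|z_{j+1}-z_j|$.

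Let $c(b)$ be the record with $u_j=\alpha_j(b)$ and $z_j=F(b,\alpha_j(b))$. The map $b\mapsto c(b)$ is definable and H\"older. We claim that there are $K_1\in M$ and an integer $N_1\ge1$ such that, for all $b\in B$, $c=c(b)$ and $u_j<u<u_{j+1}$,
\begin{equation}\label{eq:mod}
\big|\rho_{i(j)}\big((b,u),L(c,u),\tau(c,u)\big)-L(c,u)\big|\le K_1\,\tau(c,u)^{1/N_1}.
\end{equation}
Let $K,N$ be H\"older constants of $F$, and put $y=(b,u)$. The number $t=2r\tau$ is the distance from $u$ to the nearer end of an interval of length $w=u_{j+1}-u_j\ge t$. Comparing both $L$ and $F(y)$ with the value at that end gives
\[
|L-F(y)|\le\frac tw\,Kw^{1/N}+Kt^{1/N}\le2Kt^{1/N}.
\]
By \eqref{eq:band} and (P3), the left side of \eqref{eq:mod} is at most
\[
|\rho_{i(j)}(y,L,\tau)-\rho_{i(j)}(y,F(y),0)|+|F(y)-L|.
\]
Both $L$ and $F(y)$ lie in $Z$, so (P4) proves the claim.

\smallskip\noindent\emph{Step 4: the problem in dimension $m-1$.}
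Let $S'$ be the set of pairs $(b,c)$, where $b\in B$ and $c$ is a record, such that:
\begin{enumerate}
\item[(C1)] for each $j$, if $(b,u_j)\in X$ then $(b,u_j,z_j)\in S$;
\item[(C2)] for each $j<q$ and each $u\in(u_j,u_{j+1})$, we have $(b,u)\in V_{i(j)}$ and \eqref{eq:mod} holds.
\end{enumerate}
These conditions do not mention $F$, the $\alpha_j$ or the $U_i$. So $S'$ is semialgebraic, by the Tarski--Seidenberg theorem. By Steps 2 and 3 it contains the graph of $b\mapsto c(b)$. By induction it contains the graph of a continuous semialgebraic map $b\mapsto\tilde c(b)$ on $B$, with nodes $\tilde u_j(b)$.

Put $\tilde L(b,u)=L(\tilde c(b),u)$ and $\tilde\tau(b,u)=\tau(\tilde c(b),u)$. For $y=(b,u)\in B\times[-r,r]$, define
\[
g(y)=\begin{cases}
\tilde L(y)&\text{if }\tilde\tau(y)=0,\\
\rho_{i(j)}(y,\tilde L(y),\tilde\tau(y))&\text{if }\tilde u_j(b)<u<\tilde u_{j+1}(b).
\end{cases}
\]
This map is semialgebraic. On each of the relatively open bands in the second case, it is continuous by (C2) and (P1). Moreover $|g-\tilde L|\le K_1\tilde\tau^{1/N_1}$ everywhere. Since $\tilde L$ and $\tilde\tau$ are continuous, $g$ is also continuous at the zeros of $\tilde\tau$. Finally, for $y\in X$ we have $(y,g(y))\in S$, by (C1) in the first case and by (C2) and (P2) in the second. The restriction of $g$ to $X$ is the required map. \qed
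\end{proof}

\subsection{The Main Theorem}

The next lemma is our counterpart of the well-definedness of pruning in~\cite{gac-ijcar,ksg}.

\begin{lemma}[Well-Definedness of Pruning]\label{lem:prune}
For admissible $\varphi$ and $\delta\in\Q^+$, the call $\textsc{Prune}(\varphi,\delta)$ terminates. Its output defines a semialgebraic set $A\subseteq I^n$ such that:
\begin{enumerate}
\item every solution of $\varphi$ belongs to $A$;
\item every $a\in A$ extends to a backward $\delta$-solution $(a,g)$ with $g$ semialgebraic.
\end{enumerate}
\end{lemma}

\begin{proof}
For termination it suffices to show that $\T$ proves some $\cover_k$. Suppose it proves none. With new constants $a,w$, every finite subset of
\[
\T\ \cup\ \{\cand(a,w)\}\ \cup\ \{\neg\exists v\,\good_j(a,v):j\ge1\}
\]
is then consistent. By the completeness and compactness theorems, the whole set has a model $M$. As a model of $\T$, it is an o-minimal expansion of a real closed field.

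In $M$, the sentence $\cand(a,w)$ provides a definable H\"older map on the unit cube $X\subseteq M^m$ whose graph lies in the semialgebraic set
\[
S=\{(y,z)\in X\times M^s:\psi_\delta(a,y,z)\}.
\]
By Theorem~\ref{thm:select}, $S$ contains the graph of a continuous semialgebraic map on $X$. This graph is defined by $\theta_j(v,\cdot,\cdot)$ for some $j$ and some tuple $v$ from $M$. So $\good_j(a,v)$ holds in $M$, a contradiction.

Suppose the algorithm returns $A_k$. Then $\T$ proves $\cover_j$ for some $j\le k$, so $\cover_k$ is true in $\mathcal R$. If $a$ is a solution of $\varphi$, then $\cand(a,w_0)$ holds by \eqref{eq:in}, and hence $a\in A$. The second property follows from the definition of $A_k$ and \eqref{eq:out}. \qed
\end{proof}

\begin{theorem}[Backward $\delta$-Completeness]\label{thm:main}
Fix an effectively o-minimal structure $\mathcal R$. For every $\delta\in\Q^+$, Algorithm~\ref{alg} is backward $\delta$-complete for admissible formulas. In particular, with $\mathcal R=(\R,+,\cdot,<,\exp,\arctan)$, it is backward $\delta$-complete for every skeleton when the components are elementary. It also yields a $\delta$-complete procedure for all bounded $\ucnf$-formulas with computable terms.
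\end{theorem}

\begin{proof}
\textsc{Prune} terminates by Lemma~\ref{lem:prune}, and the remaining steps are computations in the theory of real closed fields. If $A$ is empty, then $\varphi$ has no solution. Otherwise some $\good_j$ with $j\le k$ defines a nonempty semialgebraic set over $\Q$, and we can compute an algebraic point $(a,v)$ of it. By \eqref{eq:out}, the output is a backward $\delta$-solution. The last two assertions follow from Proposition~\ref{prop:scope}. \qed
\end{proof}

\section{Examples and Limits}

\subsection{Examples}

In these examples we do not rescale the domains to unit cubes.

\paragraph{An Underdetermined System.}
Let $H:\R^4\to\R^3$ be the quadratic Hopf map, and let $f$ have three tame components with Euclidean norm $\|f\|\le1/2$. Consider
\[
\exists x\;\forall y\in[-1,1]^4\quad\|H(y)-f(x,y)\|^2>0 .
\]
Every $\delta$-weakening is valid. Adding any positive constant to the left side makes the sentence true, so it is not robustly false in the sense of~\cite{frz}. Yet Algorithm~\ref{alg} answers unsat for all $\delta\le1/4$. A backward $\delta$-solution would have $\|g\|<1$, so $H$ and $H-g$ would be homotopic as maps $S^3\to\R^3\setminus\{0\}$. Since $H-g$ would have no zero in the unit ball, the Hopf map would be null-homotopic, which it is not.

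\paragraph{Lyapunov Functions.}
For the pendulum $\dot y=(y_2,-\sin y_1-y_2)$ and the template $V_x=x_1y_1^2+x_2y_1y_2+x_3y_2^2$, take $y\in[-1,1]^2$, $f=\sin y_1$, and the skeleton
\[
y=0\ \vee\ \big(V_x(y)>0\ \wedge\ \nabla V_x(y)\cdot(y_2,-z-y_2)<0\big).
\]
The point $x=0$ satisfies every $\delta$-weakening. The encoding in~\cite{ksg} instead removes a disc around the equilibrium and inserts margins. We need neither device. Moreover, any semialgebraic property of the graph of the tame components can be added to the skeleton without changing the solutions, and $g$ then inherits it. If we add $|z-y_1|\le|y_1|^3/6$, a $\delta$-sat answer satisfies the strict Lyapunov inequalities on the whole punctured square, for a $\delta$-close continuous vector field with the same linearization at the origin.

\subsection{Limits of the Guarantee}

Backward $\delta$-completeness makes sense for any prenex sentence, with the subterms replaced by continuous functions of all quantified variables. It fails as soon as an existential block follows a universal one.

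\begin{proposition}[The Prefix $\forall\exists$]\label{prop:ae}
Let $0<\delta<1$ and $k\ge2$. From an integer polynomial $P$ in $2k$ variables one can compute a bounded $\forall\exists$-sentence $\Phi_P$, with the single component $e^t$, such that the following are equivalent:
\begin{enumerate}
\item $P(u,e^{u_1},\dots,e^{u_k})\ge0$ for all $u\in I^k$;
\item $\Phi_P$ is true;
\item $\Phi_P$ is true for some continuous $\delta$-perturbation of its component.
\end{enumerate}
No semialgebraic continuous $\delta$-perturbation makes $\Phi_P$ true.
\end{proposition}

\begin{proof}
Let $\Theta\subseteq I^k\times\R^k$ be the set of $(u,v)$ satisfying
\[
1+u_1\le v_1\le1+u_1+u_1^2,\qquad u_2=2u_1\rightarrow v_2=v_1^2,\qquad P(u,v)\ge0 .
\]
Each fiber $\Theta_u$ is closed. Say that $E:I\to\R$ \emph{obeys} $\Theta$ if $(u,E(u_1),\dots,E(u_k))\in\Theta$ for all $u\in I^k$. In that case $E(t)=E(2^{-j}t)^{2^j}$ for all $j$, and the first condition forces $E=\exp$. The function $\exp$ obeys $\Theta$ exactly when statement 1 holds.

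Let $\chi(r,h,b,c)$, with $b,c\in I^k$, be a quantifier-free equivalent of
\[
r>0\ \wedge\ b/r\in I^k\ \wedge\ \forall v\,\big(|rv-c|\le h\rightarrow(b/r,v)\notin\Theta\big),
\]
and let $\Phi_P$ be
\[
\forall(r,h,b,c)\in I^{2k+2}\ \exists t\in I\ \Big(\chi\rightarrow\bigvee_{i=1}^k\big(rt=b_i\wedge|re^t-c_i|>h\big)\Big).
\]
Assume statement 1. If $\chi$ holds, the vector $v=(e^{b_i/r})_i$ satisfies $|rv_i-c_i|>h$ for some $i$, and we take $t=b_i/r$. So statement 1 implies statement 2, which implies statement 3.

Now let $g(r,h,b,c,t)$ be a perturbation as in statement 3. It is positive because $\delta<1$. Put $E(t)=g(0,0,0,0,t)$. Suppose $E$ fails to obey $\Theta$ at $u$, and put $v=(E(u_i))_i$. Some closed ball of radius $\eta>0$ around $v$ misses $\Theta_u$. For small $r>0$, the tuple $(r,r\eta,ru,rv)$ lies in $I^{2k+2}$ and satisfies $\chi$. By continuity we also have $|g(r,r\eta,ru,rv,u_i)-v_i|\le\eta$ for all $i$. Then no $t$ satisfies the perturbed disjunction, a contradiction. So $E$ obeys $\Theta$. Hence $E=\exp$, statement 1 holds, and $g$ is not semialgebraic. \qed
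\end{proof}

For $P=0$, neither answer of a backward $\delta$-complete algorithm would be correct. Even an algorithm that only asserted the existence of a continuous perturbation, without exhibiting one, would decide nonnegativity of multivariate exponential polynomials on the cube. We know of no unconditional algorithm for that problem.

\begin{remark}
The perturbation of a subterm must be allowed to depend on universal variables that do not occur in it. Take $k=2$ and $P=0$ above, and consider the true sentence $\forall u\in I^2\,\big((u,z)\in\Theta\wedge(u_1=u_2\rightarrow z_1=z_2)\big)$ with $z_i=e^{u_i}$. It stays true with $z_i=g_i(u_i)$ only if $g_1=g_2=\exp$.
\end{remark}

\begin{remark}
Admissibility cannot simply be dropped. Assume the language contains all rational piecewise linear functions. By~\cite[Theorem 2]{frz}, no sound algorithm that accesses functions only through interval evaluation halts on all robust sentences $\exists y\in I^m\,(f_1=\dots=f_{s-1}=0\wedge f_s\ge0)$, for arbitrary $m$ and $s$.

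A backward $\delta$-complete algorithm for all structured formulas, using only such access, would contradict this. Run it on the sentence and on its negation for $\delta=1,\frac12,\frac14,\dots$, until one run answers unsat. If the sentence is false, compactness forces this answer for small $\delta$. If it is robustly true, the negation receives this answer for small $\delta$, because a continuous perturbation falsifying the sentence can be approximated by a rational piecewise linear one that also falsifies it.
\end{remark}

\section{Conclusion}

For bounded $\exists\forall$-formulas whose subterms are tame or monotone, a $\delta$-decision can keep the polynomial and logical structure exact and place all numerical error in a continuous change of those subterms. The proof rests on the fact that a semialgebraic constraint with a definable H\"older selection over a compact set has a continuous semialgebraic one. The same guarantee is impossible for $\forall\exists$-formulas. Explicit complexity bounds, and a practical replacement for the proof search, remain open.

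\end{document}
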